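# Concept learning with k halfspaces in the square root of exhaustive-search time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exhaustive search finds the $k$ halfspaces in $\mathbb R^d$ that best fit $n$ labeled examples in about $n^{dk}$ time. We halve the exponent. For fixed $d,k\ge2$ and $\eta>0$, we solve the minimizing disagreement problem for any Boolean function of $k$ halfspaces in $O(n^{dk/2+\eta})$ time, and we give a proper agnostic PAC learner that takes $O(\epsilon^{-dk/2-\eta})$ time at constant confidence. For convex $k$-hedra in three dimensions we also give an $n^{O(\sqrt k)}$ algorithm.

For weighted examples and intersections of halfspaces, the exact algorithms are $(\max,+)$ circuits, and in that model we prove unconditional lower bounds. The optimal circuit exponent is $d$ for $k=2$, is $\Theta(\sqrt k)$ for $d=3$, and is within $(\min(d,k)+3)/2$ of $dk/2$ for $d\ge4$.

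## 1 Minimizing disagreement with several halfspaces

Many classifiers combine a few linear tests. Convex polyhedra, oblique decision trees and threshold networks are all of this kind. To fit one to noisy data we must solve the *minimizing disagreement problem*: find the hypothesis that misclassifies the fewest of $n$ examples. A halfspace in $\mathbb R^d$ can split the examples in $O(n^d)$ ways, so there are $O(n^{dk})$ candidates with $k$ halfspaces.

Dobkin and Gunopulos ([DG]) saved about a factor of $n$. They obtained $O(n^{2k-1}\log n)$ time for convex $k$-gons and $O(n^{3k-1}\log n)$ for convex $k$-hedra. They asked for better algorithms in higher dimensions, whether their bounds are optimal, and for faster approximations.

Fischer and Kwek ([FK]) solved the case of planar convex $k$-gons in $O(kn^6)$ time. For general $d$ and $k$, the exact algorithms we know of still have exponent $dk-O(1)$ or more; see, for example, the algorithm for threshold networks in [KCB]. Even for two halfspaces, recent algorithms take about $n^3$ time in the worst case in the plane ([GHPSS]), and $O(n^6)$ for double wedges in space ([NPF]).

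With excess error $\epsilon$ allowed, one halfspace can be learned in $\tilde O(\epsilon^{-d})$ time ([MP]) and a $k$-gon in $\tilde O(\epsilon^{-2k})$ time ([EGR]). Both learners are *proper*: they output a member of the class. For growing dimension, [APS] give improper learners.

We treat all combinations of halfspaces together. Identify a closed halfspace $h$ with its indicator function. Each point $p$ of a set $S\subset\mathbb R^d$, $|S|=n$, has a payoff $\varphi_p:\{0,1\}^k\to\mathbb R$, and we maximize
$$\Phi(h_1,\dots,h_k)=\sum_{p\in S}\varphi_p\big(h_1(p),\dots,h_k(p)\big).$$
To minimize disagreement for hypotheses $f(h_1,\dots,h_k)$, let $\varphi_p$ be 1 where $f$ equals the label of $p$, and 0 elsewhere. If instead $\varphi_p(x)=w_p\,x_1\cdots x_k$, the maximum is the largest weight of an intersection of $k$ halfspaces. This is the *maximum bichromatic discrepancy*, written $\Delta_k(S,w)$.

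Our main result (§2) maximizes $\Phi$ in $O(n^{dk/2+\eta})$ time. In particular, two halfspaces cost essentially what the standard algorithm spends on one. Ignoring logarithms and $n^\eta$, some special cases are as follows.

| Hypotheses | [DG] | Theorem 1 |
|---|---|---|
| wedges in the plane | $n^3$ | $n^2$ |
| triangles | $n^5$ | $n^3$ |
| wedges in $\mathbb R^3$ | $n^5$ | $n^3$ |
| tetrahedra | $n^{11}$ | $n^6$ |
| unions of $m$ convex $k$-gons | $n^{2mk-1}$ | $n^{mk}$ |

In §3 we do better for convex polyhedra in $\mathbb R^3$ with many facets. In §4 we show that, from dimension four on, the factor $1/2$ in the exponent is asymptotically optimal for $(\max,+)$ circuits, a standard model of dynamic programming. These lower bounds concern arbitrary real weights and do not apply to unrestricted algorithms. The learning algorithm is in §5.

We use the real RAM. Except in §3, the numbers $d\ge2$, $k$ and $\eta$ are constants. We do not assume general position.

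## 2 The maximum bichromatic discrepancy of k halfspaces

Suppose each halfspace is confined to a small class of candidates. If only one of the $k$ classes is undecided about a point, that point creates no interaction between the halfspaces, and we can absorb it into a score for the candidates of that class. Only points left undecided by two classes need further search. We will make their number fall quadratically as the classes shrink.

For axis-parallel boxes, this principle underlies the algorithms for Klee's measure problem of Overmars and Yap ([OY]) and Chan ([Ch]). It was applied to maximum-weight boxes in [BCNP]. Our recursion follows Chan's pattern of simplifying and cutting. To use it for arbitrary halfspaces, we replace coordinate splits by an adaptive product of cuttings, and intervals by lists of scored candidates.

On a finite set, every halfspace agrees with one whose boundary is not vertical, so the algorithms use only those.

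**Lemma 1** *There is a constant $c=c(d)$ with the following property. Given a multiset $Y$ of $m$ points and a constant $t\ge1$, we can partition the halfspaces into at most $ct^d$ classes in $O(m)$ time. Each class comes with a* conflict set *of at most $m/t$ points of $Y$, counted with multiplicity. On every other point of $Y$, all members of the class take the same known value. The class of a halfspace can be found in $O(1)$ time.*

**Proof** The cutting theorem ([C]; see [M] for multiplicities) states that, given $m$ hyperplanes, we can divide $\mathbb R^d$ in $O(mt^{d-1})$ time into $O(t^d)$ possibly unbounded simplices, the interior of each meeting at most $m/t$ of the hyperplanes. Apply it to the duals of the points of $Y$.

Classify a halfspace by whether it is an upper or lower halfspace, by the first simplex containing the dual of its boundary, and by the relatively open face of that simplex containing this dual point. A hyperplane that misses the interior of a simplex has constant sign on each such face. □

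**Lemma 2** *Fix $\gamma>0$. Given $m\ge1$ weighted points and a list $L$ of halfspaces, we can do the following in $O(m^{d+\gamma}+|L|\log 2m)$ time: compute the weight inside each member of $L$, and divide $L$ into $O(m^{d+\gamma})$ groups such that the members of a group agree on all the points.*

**Proof** Choose $t\ge2$ with $c\le t^\gamma$. Apply Lemma 1, and recurse on each conflict set until it is empty. Level $j$ has at most $t^{(d+\gamma)j}$ nodes, each with at most $m/t^j$ points.

Each member of $L$ follows one path down this tree. At each step it collects the total weight of the points that have just been decided to be inside it, which is stored at the node. The leaves give the groups. □

The next lemma is the source of the factor $1/2$.

**Lemma 3** *Given $m$ points and a constant integer $t\ge1$, we can partition the $k$-tuples of halfspaces in $O(m)$ time into at most $(c(kt)^d)^k$ products $B_1\times\dots\times B_k$ of classes. In each product, at most $km/t^2$ points lie in the conflict sets of two or more factors.*

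**Proof** We choose the factors in order, keeping every conflict set of size at most $m/t$. Suppose $B_1,\dots,B_{i-1}$ have been chosen, and let $U$ be the union of their conflict sets. Give the points of $U$ multiplicity $t$ and the other points multiplicity 1. The total is at most $m+t(i-1)m/t\le km$.

Apply Lemma 1 with parameter $kt$, and branch over the resulting classes $B_i$. Each conflict set has total multiplicity at most $m/t$. It therefore contains at most $m/t$ points, of which at most $m/t^2$ belong to $U$. Summing over $i$ gives the bound. □

**Theorem 1** *For constants $d,k\ge2$ and $\eta>0$, we can find $k$ halfspaces that maximize $\Phi$ deterministically in $O(n^{dk/2+\eta})$ time.*

**Proof** A subproblem consists of a set $Y\subseteq S$ and lists $L_1,\dots,L_k$. A list entry holds a halfspace $h$, a score $u$, and a second halfspace called its witness. The *value* of a tuple of entries, one from each list, is
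$$\sum_{i=1}^k u_i+\sum_{p\in Y}\varphi_p\big(h_1(p),\dots,h_k(p)\big).$$
We maintain the invariant that this value equals $\Phi$ of the witnesses.

Initially $Y=S$, and each list has one halfspace for each of the $O(n^d)$ subsets of $S$ that a halfspace can cut off. We obtain these from the dual arrangement in $O(n^d)$ time ([EOS]). Each has score 0 and is its own witness.

If a list is empty, we discard the subproblem. If $Y$ is empty, we take the highest score from each list. Otherwise we perform three steps.

1. *Merge.* Group each list by Lemma 2, applied to $Y$. Replace each group by one entry, with the halfspace of its first member and the score and witness of its highest-scoring member.

2. *Split.* Apply Lemma 3 to $Y$. For each product $B_1\times\dots\times B_k$, create a child whose $i$th list holds the entries of $L_i$ with halfspace in $B_i$.

3. *Absorb.* In each child, remove from $Y$ every point $p$ that lies in at most one conflict set. For some $i$, the values $h_j(p)$ with $j\ne i$ are all fixed. The payoff of $p$ is therefore $\alpha_p+\beta_p h_i(p)$ for known $\alpha_p,\beta_p$. Add this amount to the score of each entry of the $i$th list. Lemma 2 does this for all points assigned to list $i$ at once.

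We then solve the children and return the best answer.

Merging preserves the invariant and the maximum value, because the members of a group agree on $Y$. Splitting partitions the tuples, and absorbing changes no tuple's value. So the algorithm is correct.

For the running time, put $\gamma=\eta/2$ and $\lambda=t^2/k$, where $t$ is the parameter of Lemma 3. Choose $t$ so large that $\lambda\ge2$ and
$$(c(kt)^d)^k\le\lambda^{dk/2+\gamma}.$$
At depth $j$ we have $|Y|\le m_j=n/\lambda^j$. After merging, the lists have $O(m_j^{d+\gamma})$ entries, whatever their previous length. Since $\lambda$ is constant, the lists received from the parent obey the same bound with a larger constant.

A node at depth $j$ thus takes $O(m_j^{d+\gamma}\log n)$ time. As $d\le dk/2$, all nodes at that depth take
$$O\big(\lambda^{j(dk/2+\gamma)}\,m_j^{d+\gamma}\log n\big)=O(n^{dk/2+\gamma}\log n).$$
There are $O(\log n)$ depths. □

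There are only constantly many Boolean functions of $k$ bits, so we can also optimize over any family of them. The same bound therefore holds for decision trees with $k$ oblique tests, and for threshold networks of fixed architecture with $k$ units in the first layer and a binary output.

## 3 The maximum bichromatic discrepancy of k-hedra in three dimensions

In $\mathbb R^3$ the facets of a convex polyhedron form a planar map. We can therefore search over small separators of the unknown solution, as Marx and Pilipczuk ([MPi]) do for Voronoi diagrams. We must check that the pieces the search assembles form a convex polyhedron with few facets.

Choose one halfspace for each subset of $S$ that can be cut off, with no point of $S$ on its boundary. Add four *outer* halfspaces that form a tetrahedron with $S$ in its interior. By a symbolic perturbation, the bounding planes are in general position. The empty hypothesis has weight 0. For any other hypothesis, we guess a point $o\in S$ inside it, make $o$ the origin, and keep only the halfspaces that contain $o$.

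A *tile* is a triangle whose corners are vertices of the arrangement of planes, and which lies on the boundary of one halfspace $H$, its *carrier*. Each edge of a tile is labeled with a halfspace $H'$ that contains the triangle and has that edge on its boundary. The edge is *sharp* if $H'\ne H$. There are $n^{O(1)}$ tiles.

Orient each tile counterclockwise as seen from $o$. Record its edge from $x$ to $y$ by the symbol $(x,y;H,H')$, with the convention
$$(y,x;H',H)=-(x,y;H,H').$$
The *boundary* of a multiset of tiles is the formal sum of all its edge symbols. Fix a ray from $o$ that misses every tile edge.

**Lemma 4** *Suppose a multiset of tiles has boundary zero, and exactly one of its tiles meets the fixed ray. Then the tiles subdivide the surface of the intersection $P$ of their carriers. If there are $f$ distinct carriers, the tiles have at least $6(f-2)$ sharp edges in total.*

**Proof** Project the tiles onto a sphere around $o$. They have the same orientation and their edges cancel, so they cover all generic points equally often. The fixed ray shows that they cover them once. Across each edge of a tile lies the tile with the opposite symbol.

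Write each carrier as $H=\{g_H\le1\}$ with $g_H$ linear, and let $g=g_H$ on the cone over a tile with carrier $H$. On the two cones that share an edge $(x,y;H,H')$, the labeling rule gives $g=\max(g_H,g_{H'})$. Hence $g$ is convex along every generic line.

Following generic lines out of each cone, we get $g\ge g_H$ for every carrier $H$. So $g=\max_H g_H$, and the tiles form the surface $\{g=1\}$ of $P$. By general position $P$ is simple, and it has $3(f-2)$ edges. Each of them contains sharp edges of at least two tiles. □

**Theorem 2** *For $S\subset\mathbb R^3$, real weights $w$ and any $k\le n$, we can compute $\Delta_k(S,w)$ and an optimal polyhedron in $n^{O(\sqrt k)}$ time.*

**Proof** Let the weight of a tile be the weight of $S\setminus\{o\}$ in the tetrahedron spanned by the tile and $o$. Break ties on the walls by one fixed infinitesimal shift of these points.

Call a multiset of tiles *valid* if it satisfies the hypotheses of Lemma 4 and has at most $6(k+b-2)$ sharp edges, where $b$ is its number of distinct outer carriers. By Lemma 4 it has at most $k$ other carriers. Their intersection has weight $w_o$ plus the weight of the tiles.

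Conversely, intersect an optimal polyhedron containing $o$ with the outer halfspaces, and triangulate its facets by diagonals. This gives a valid set of at most $4k+4$ tiles. Their adjacency graph is planar and has degree three.

A planar graph with $N$ nodes has a set of $O(\sqrt N)$ nodes that separates the rest into two sides of size at most $2N/3$ ([LT]). Order the two sides recursively and put the separator last. Every prefix of the resulting order has a boundary with $O(\sqrt k)$ terms.

We now add tiles one at a time by dynamic programming. A state records:

- the boundary, restricted to $O(\sqrt k)$ terms;
- the numbers of tiles, of sharp edges, and of tiles meeting the fixed ray;
- the set of outer carriers used.

There are $n^{O(\sqrt k)}$ states. Each has $n^{O(1)}$ successors, and validity can be read from the state. We keep the largest weight for each state and return the best valid one. □

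## 4 Lower bounds for dynamic programming

A $(\max,+)$ *circuit* for a fixed point set $S$ has sources labeled by affine forms in the weights, with integer coefficients. Each gate takes the maximum or the sum of two earlier nodes. The output must equal $\Delta_k(S,w)$ for every $w\in\mathbb R^S$. The size is the number of nodes, and the circuit may depend on $S$ in any way.

The algorithms of Theorems 1 and 2 give such circuits, of size bounded by their running times. Indeed, their groups, classes and states depend only on the positions of the points.

We first encode table lookups as a discrepancy problem. Related gadgets appear in [BDT], where differences of weights encode tables, and in [MOP], where close pairs of opposite weight pin down a hyperplane. We then use the decomposition method of Jerrum and Snir ([JS]), in a form similar to the treewidth bounds of [KPR].

Given $v_1,\dots,v_k\in\mathbb Z^d$, consider the vectors $z\in\mathbb R^d$ with $z_1>0$. Let $C_i$ be the cone of those for which $\langle v_l,z\rangle$ is minimized only at $l=i$. Let $C_{ij}$ be the cone where it is minimized exactly at $i$ and $j$. We assume that every $C_i$ is nonempty. Then $C_i$ is open, and $C_{ij}$ is open in $(v_i-v_j)^\perp$.

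Choose a basis $b_{i1},\dots,b_{id}$ of integer vectors in each $C_i$. For $a=(a_1,\dots,a_k)\in(\mathbb R^d)^k$, use the coordinates $y_{is}=\langle a_i,b_{is}\rangle$. Fix $e\in\{1,d\}$ and an integer $q\ge1$. Call $a$ *admissible* if $y_{is}\in\{0,\dots,q\}$ for $s\le e$ and $y_{is}=0$ for $s>e$.

We use two kinds of tests:

- A *unary test* is an integer vector $z\in C_i$. It reads $\langle a_i,z\rangle$.
- A *binary test* is an integer vector $z\in C_{ij}$. It reads the pair $(\langle a_i,z\rangle,\langle a_j,z\rangle)$.

Fix a finite set $\Pi$ of tests, independent of $q$, none of them constant on admissible vectors. After scaling the test vectors, all readings of admissible vectors are integers in $[-Q,Q]$, where $Q=O(q)$. Give each test $\pi$ a real table $F_\pi$ indexed by these integers, or by pairs of them, and put
$$G(F)=\max_{a\text{ admissible}}\ \sum_{\pi\in\Pi}F_\pi(\pi(a)).$$

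**Lemma 5** *There are a set $S$ of $O(q^2)$ points, and weights $w(F)$ that are affine in $F$ with integer coefficients, such that $\Delta_k(S,w(F))-G(F)$ is constant for $\|F\|_\infty\le1$. If all tests are unary, $O(q)$ points suffice.*

**Proof** For $x\in\mathbb R^d$, put $\hat x=(1,x_1,\dots,x_{d-1})$ and $\ell_i(x)=x_d+\langle v_i,\hat x\rangle$. With a small $\tau>0$, define
$$h_i(a_i)=\{x:\ \ell_i(x)+\tau\langle a_i,\hat x\rangle\ge0\}.$$
Let $p_i(z,\alpha)$ be the point with $\hat x=z/z_1$ and $\ell_i(x)=-\tau\alpha/z_1$. It lies in $h_i(a_i)$ exactly when $\langle a_i,z\rangle\ge\alpha$. We place three kinds of points, adding weights if points coincide.

*Table points.* For a unary test $z\in C_i$ and each integer $|\alpha|\le Q$, place $p_i(z,\alpha-\frac12)$ with weight $F_\pi(\alpha)-F_\pi(\alpha-1)$. Entries outside a table count as zero.

For a binary test $z\in C_{ij}$, choose a translation $f_i$ that increases $\ell_i$ by 1 and preserves $\ell_j$, and a translation $f_j$ that does the reverse. For integers $|\alpha|,|\beta|\le Q$, place
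$$p_i(z,0)-\frac{\tau}{z_1}\Big((\alpha-\tfrac12)f_i+(\beta-\tfrac12)f_j\Big)$$
with weight
$$F_\pi(\alpha,\beta)-F_\pi(\alpha-1,\beta)-F_\pi(\alpha,\beta-1)+F_\pi(\alpha-1,\beta-1).$$
At this point, the function defining $h_i(a_i)$ equals $(\tau/z_1)(\langle a_i,z\rangle-\alpha+\frac12)+O(\tau^2)$, for fixed $q$ and bounded $a_i$. The same holds for $j$ and $\beta$.

*Combs.* For each $i,s$ and each allowed value $y$ of $y_{is}$, place $p_i(b_{is},y-\rho)$ with weight $M$ and $p_i(b_{is},y+\rho)$ with weight $-M$. Here $M$ is an integer exceeding four times the number of table points. We choose $0<\rho<1/2$ so that changing every coordinate $y_{is}$ by at most $\rho$ changes every reading by less than $1/4$.

*Anchors.* Let $b_i=\sum_s b_{is}$. The negative anchors are $r_i=p_i(b_i,dq+1)$. The positive anchors are the points $p_i(b_{is},-1)$ and the midpoints $(r_i+r_j)/2$ for $i\neq j$. Each anchor has a fixed integer weight whose absolute value exceeds the total absolute weight of the combs and table points.

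Let $R$ be the bounded set of $a$ with $y_{is}\ge-1$ and $\sum_s y_{is}\le dq+1$ for all $i,s$. As $\tau\to0$, a point built from $z\in C_i$ tends to a point where $\ell_l>0$ for every $l\ne i$. For $z\in C_{ij}$ this holds for $l\ne i,j$, and for the midpoints it holds for all $l$. So for small $\tau$, these other halfspaces $h_l(a_l)$ contain the point whenever $a\in R$. In particular, admissible tuples classify all anchors correctly. By the choice of weights, every optimal tuple does so too.

Consider any $k$ halfspaces that classify the anchors correctly. None of them excludes two negative anchors, because it contains their midpoint. Number them so that the $i$th excludes $r_i$.

The $i$th halfspace contains $p_i(b_i,-d)$, which is a convex combination of the points $p_i(b_{is},-1)$ and lies directly above $r_i$. Its coefficient of $x_d$ is therefore positive, so it equals $h_i(a_i)$ for some $a_i$. The anchors now force $a\in R$.

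The comb for $(i,s)$ contributes either $M$ or 0, and it contributes $M$ only if $y_{is}$ is within $\rho$ of an allowed value. Admissible tuples collect $M$ from every comb, so optimal tuples do as well. For small $\tau$, an optimal tuple then classifies the table points exactly as the nearby admissible tuple does. For that tuple, the weights of each test telescope to $F_\pi(\pi(a))$. □

For $V\subseteq\Pi$, let $N(V)$ be the space of vectors, in the span of the admissible ones, on which every test outside $V$ reads zero.

**Lemma 6** *Suppose some subsets of $\Pi$ are called* large*, so that $\Pi$ is large and no two disjoint sets are both large. Suppose also that*
$$\dim\big(N(V_1)+N(V_2)+N(V_3)\big)\le\sigma$$
*whenever $V_1,V_2,V_3$ are pairwise disjoint and not large. Then every circuit for the set $S$ of Lemma 5 has size at least $\frac12(q+1)^{ek-\sigma}$.*

**Proof** Substitute $w(F)$ into the circuit. Replace each maximum gate whose inputs differ at $F=0$ by its larger input, and delete the constant terms from the sources. By Lemma 5 the new circuit computes $G$ near 0. By homogeneity it computes $G$ everywhere.

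Each node $g$ computes $\max_{x\in X_g}\langle x,F\rangle$ for a finite set $X_g$ of integer vectors. Sources give singletons, maximum gates give unions, and sum gates give Minkowski sums.

Let $\mathbf 1_a$ have a single 1 in the block of each test $\pi$, at position $\pi(a)$. Let $X$ be the set of these vectors for admissible $a$. The output set has the same convex hull as $X$. Every integer point of this hull is a vertex of the unit cube, so the output set equals $X$.

For a set $Z$ of vectors, let $V(Z)$ be the set of tests on whose block $Z$ is not constant. We claim that
$$Z+Z'\text{ lies in a translate of }X\quad\Longrightarrow\quad V(Z)\cap V(Z')=\emptyset.\tag{1}$$
Indeed, suppose $z,\bar z\in Z$ differ on a block, and so do $z',\bar z'\in Z'$. On that block, after translation, the identity
$$(z+z')+(\bar z+\bar z')=(\bar z+z')+(z+\bar z')$$
equates two sums of two standard unit vectors. But the first vector on the left differs from both vectors on the right, which is impossible.

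Put $X_g^*=\{y:X_g+y\subseteq X\}$. Given an admissible $a$, we descend from the output, keeping $V(X_g)$ large and $\mathbf 1_a\in X_g+X_g^*$. By (1), $V(X_g^*)$ is then not large.

At a maximum gate, some input $g'$ satisfies $\mathbf 1_a\in X_{g'}+X_g^*$. We move to $g'$ if $V(X_{g'})$ is large, and otherwise stop. At a sum gate we have $\mathbf 1_a\in X_{g'}+X_{g''}+X_g^*$. We move to an input whose set of tests is large if there is one, and otherwise stop. Both moves preserve the two conditions. We never reach a source, since the empty set is not large.

Each gate gives at most two places to stop. Hence $X$ is covered by at most twice as many sets as there are gates, each of the form $Z_1+Z_2+Z_3\subseteq X$, with the sets $V_r=V(Z_r)$ pairwise disjoint and not large. At a maximum gate we take $Z_3=\{0\}$.

Suppose $\mathbf 1_a$ and $\mathbf 1_{a'}$ lie in the same such set. Pass from one to the other by exchanging one summand at a time. The intermediate vectors also belong to $X$, and the $r$th exchange preserves every reading outside $V_r$. Therefore
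$$a-a'\in N(V_1)+N(V_2)+N(V_3).$$
An affine space of dimension at most $\sigma$ contains at most $(q+1)^\sigma$ of the $(q+1)^{ek}$ admissible vectors. The bound follows. □

**Theorem 3** *Fix $d$ and $k$. For every sufficiently large $n$ there is a set of $n$ points in $\mathbb R^d$ on which every $(\max,+)$ circuit for $\Delta_k$ has size*

*(a) $\Omega(n^d)$, if $d\ge2$ and $k\ge1$;*

*(b) $\Omega(n^{\lfloor\sqrt k\rfloor/4})$, if $d=3$ and $k\ge4$;*

*(c) $\Omega(n^{(dk-\min(d,k)-3)/2})$, if $d\ge4$ and $k\ge3$.*

**Proof** In each case we apply Lemma 6 and pad $S$ with points of weight zero. We have $q=\Theta(n)$ in (a), and $q=\Theta(\sqrt n)$ in (b) and (c).

(a) Take $e=d$ and $v_l=(l^d,\dots,l^2,l)$. Then $\langle v_l,z\rangle$ is a polynomial in $l$. The polynomial $l^{d-2}(l-i)^2$, without its constant term, shows that $C_i$ is nonempty.

Choose $2d-1$ unary tests in $C_1$, any $d$ of them independent. Call a set large if it has at least $d$ tests. If $V$ is not large, then $a_1=0$ on $N(V)$. So we may take $\sigma=d(k-1)$.

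(b) Take $e=1$. Choose distinct sites $c_1,\dots,c_k\in\mathbb Z^2$ that include an $r\times r$ grid, where $r=\lfloor\sqrt k\rfloor$. Put $v_i=(|c_i|^2,-2c_i)$. Then $C_i$ and $C_{ij}$ are the cones over the open Voronoi cells and edges.

For each grid edge $ij$, choose one test in $C_{ij}$ whose coefficients of $b_{i1}$ and $b_{j1}$, in the respective bases, are nonzero. This is possible because the plane spanned by $C_{ij}$ contains no vector of either basis. The reading of this test determines $y_{i1}$ and $y_{j1}$. Call a set large if it has more than half of the tests.

Given $V_1,V_2,V_3$, call a grid vertex $i$ *pinned* if its edges do not all lie in one of these sets. Then $a_i=0$ on all three spaces $N(V_1),N(V_2),N(V_3)$.

If fewer than $r/2$ vertices were pinned, more than half of the rows and more than half of the columns would have no pinned vertex. These rows and columns form a connected graph. All its edges would lie in one of the three sets, making that set large. So we may take $\sigma=k-r/2$.

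(c) Take $e$ and $v_l$ as in (a). The polynomial $l^{d-4}(l-i)^2(l-j)^2$ shows that every $C_{ij}$ is nonempty. For each pair $ij$, choose $2d-3$ tests in $C_{ij}$, any $d-1$ of which span $(v_i-v_j)^\perp$.

Say that $V$ *owns* the pair $ij$ if it contains at least $d-1$ of these tests. Disjoint sets cannot own the same pair. Let $m_V(i)$ count the pairs containing $i$ that $V$ does not own, and put $I(V)=\{i:m_V(i)\le1\}$.

The space $N(V)$ is a direct sum over the indices $i$. If $V$ does not own $ij$, the $i$th summand lies in the line spanned by $v_i-v_j$. No three of the $v_l$ are collinear. So the $i$th summand has dimension at most $d$, 1 or 0, according as $m_V(i)$ is 0, is 1, or is larger.

For $k\ge4$, disjoint sets $V,V'$ have disjoint $I(V),I(V')$, because $m_V(i)+m_{V'}(i)\ge k-1\ge3$. For $k=3$, an index belongs to $I(V)$ for at most two of three disjoint sets.

First call $V$ large if $m_V(i)=0$ for some $i$. Two large sets own a common pair, so they intersect. For three disjoint sets that are not large, the total dimension is at most $k$ if $k\ge4$, and at most 6 if $k=3$. Thus $\sigma=k+3$ is allowed. This proves (c) when $k\le d$.

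Now let $k>d$. Call $V$ large if $|I(V)|\ge3$, or if $|I(V)|=2$ and some $m_V(i)$ is zero. Suppose $V,V'$ are disjoint, with $J\subseteq I(V)$ and $J'\subseteq I(V')$. Every pair between $J$ and $J'$ is unowned by $V$ or by $V'$, so
$$|J|\,|J'|\le\sum_{i\in J}m_V(i)+\sum_{j\in J'}m_{V'}(j).$$
A large set supplies a $J$ of size 3 with sum at most 3, or one of size 2 with sum at most 1. Two disjoint large sets would give $9\le6$, $6\le4$ or $4\le2$. So they do not exist.

Let $V_1,V_2,V_3$ be disjoint and not large. Each $N(V_r)$ has dimension at most 2, unless $I(V_r)=\{i\}$ with $m_{V_r}(i)=0$, in which case it has dimension at most $d$. If this exception does not occur, the total is at most $6\le d+2$.

Suppose it occurs for $V_1$. Then neither $V_2$ nor $V_3$ owns a pair containing $i$, so neither is exceptional. If there were $j\in I(V_2)$ and $l\in I(V_3)$, both sets would have to own $jl$. Hence one of $N(V_2),N(V_3)$ is zero, and the total is again at most $d+2$. □

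Together with Theorems 1 and 2, this determines the optimal circuit exponent exactly for $k=2$, and up to a constant factor for $d=3$. For $d\ge4$ and $k\ge2$, the exponent is $(\frac12-o(1))dk$ as either parameter grows.

## 5 Approximation algorithms

Running Theorem 1 on a sample of size $\epsilon^{-2}$ would take about $\epsilon^{-dk}$ time. To keep the square root, we sample again inside the recursion. Matheny and Phillips ([MP]) used repeated sampling in this way for one halfspace.

**Theorem 4** *Fix $d,k\ge2$ and $\eta>0$, and suppose all payoffs lie in $[0,1]$. In $O(n+\epsilon^{-dk/2-\eta})$ time we can find $k$ halfspaces that, with probability at least $2/3$, maximize $\Phi$ to within $\epsilon n$.*

*Consequently, for every Boolean function $f$ and $\delta\le1/2$, the class of hypotheses $f(h_1,\dots,h_k)$ is properly agnostically PAC-learnable under all distributions, with excess error $\epsilon$ and failure probability $\delta$. The learner uses $O(\epsilon^{-2}\log(1/\delta))$ examples and $O(\epsilon^{-dk/2-\eta}\log^2(1/\delta))$ time.*

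**Proof** We may assume that $\epsilon$ is small. Give each point mass $1/n$, and weight the payoffs by mass. Fix a small $\gamma>0$. Put $\theta=\epsilon^{1+\gamma}$ and $\Lambda=C\log(1/\epsilon)$, where $C$ is a large constant.

To *thin* a multiset whose mass is at most $\mu$, replace it by $\lceil\Lambda(\mu/\theta)^2\rceil$ independent draws that share its mass equally. By Hoeffding's inequality, this changes the weighted sum of a fixed $[-1,1]$-valued function by more than $\theta$ with probability at most $2e^{-\Lambda/2}$.

Build the initial lists from a random sample of $O(\theta^{-1}\log\theta^{-1})$ points. By the $\epsilon$-net theorem ([HW]), with probability at least $0.9$, any two halfspaces that agree on this sample disagree on mass at most $\theta$. Restricting to these lists then costs at most $k\theta$.

Run the recursion of Theorem 1. At depth $j$ the mass of $Y$ is at most $\mu_j=\lambda^{-j}$. Put $m_j=\mu_j/\theta$, and make four changes.

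1. If $m_j\le1$, discard $Y$. This changes values by at most $\theta$.

2. Otherwise, begin by thinning $Y$ to $O(\Lambda m_j^2)$ points.

3. When merging, form the groups using only $\lceil\Lambda m_j\rceil$ random points of $Y$. Two halfspaces that disagree on mass more than $\theta$ share a group with probability at most $e^{-\Lambda}$. If no such pair shares a group, merging adds an error of at most $k\theta$.

4. When absorbing, thin the points at every node of the recursion of Lemma 2, and discard them once their mass bound is at most $\theta$. Since $|\beta_p|\le1$, each computed sum has error $O(\theta\log\theta^{-1})$. With $t$ as in Lemma 2, level $l$ has at most $t^{(d+\gamma)l}$ nodes of $O(\Lambda m_j^2/t^{2l})$ points each. As $d\ge2$, building this tree takes $O(\Lambda m_j^{d+\gamma})$ time.

The number of sampling steps is polynomial in $1/\epsilon$, and so is the number of tuples from the initial lists. For large $C$, all the error bounds therefore hold together with probability at least $2/3$.

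Along any path of the main recursion the errors add up to $E=O(\theta\log^2\theta^{-1})$. Every leaf reports a value within $E$ of the true value of its witnesses, and some leaf reports at least the optimum minus $E$. The best reported tuple is thus within $2E\le\epsilon$ of the optimum.

A node at depth $j$ takes $m_j^{d+\gamma}\log^{O(1)}(1/\epsilon)$ time. The summation in Theorem 1 gives a total of $\theta^{-dk/2-\gamma}\log^{O(1)}(1/\epsilon)$, which is $O(\epsilon^{-dk/2-\eta})$ for small $\gamma$.

Finally, the class has constant VC-dimension. So $O(\epsilon^{-2}\log(1/\delta))$ examples estimate the errors of all hypotheses to within $\epsilon/3$, with probability at least $1-\delta/2$ ([T]). Run the algorithm $O(\log(1/\delta))$ times on this sample with accuracy $\epsilon/3$, and return the hypothesis with the fewest mistakes. □

For two halfplanes the running time is $O(\epsilon^{-2-\eta})$. This is optimal up to $\eta$ among all learners, since $\Omega(\epsilon^{-2})$ examples are necessary. For triangles, quadrilaterals and pentagons, the exponents 6, 8 and 10 of [EGR] become $3+\eta$, $4+\eta$ and $5+\eta$.

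## 6 Future directions and open problems

For $d\ge4$ and $k\ge3$, our upper and lower circuit exponents differ by $(\min(d,k)+3)/2$. Most of this gap arises because a binary test sees only $d-1$ of the $d$ parameters of each halfspace. We do not know whether an algorithm can exploit this.

Theorem 3 does not cover algorithms that subtract intermediate results, branch on the weights, or rely on the labels being $\pm1$. Algebraic methods have recently given polynomial improvements for 3SUM and all-pairs shortest paths ([AV]). It would be interesting to know whether they can reduce the coefficient $1/2$ for arbitrary halfspaces.

## References

[APS] J. Alman, S. Patel and R. Servedio, Learning functions of halfspaces. arXiv:2603.08700.

[AV] J. Alman and V. Vassilevska Williams, Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.

[BCNP] J. Barbay, T. Chan, G. Navarro and P. Pérez-Lantero, Maximum-weight planar boxes in $O(n^2)$ time (and better). *Inf. Process. Lett.* 114 (2014).

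[BDT] A. Backurs, N. Dikkala and C. Tzamos, Tight hardness results for maximum weight rectangles. *ICALP* (2016).

[C] B. Chazelle, Cutting hyperplanes for divide-and-conquer. *Discrete Comput. Geom.* 9 (1993).

[Ch] T. Chan, Klee's measure problem made easy. *FOCS* (2013).

[DG] D. Dobkin and D. Gunopulos, Concept learning with geometric hypotheses. *COLT* (1995).

[EGR] T. Eden, L. Glinskih and S. Raskhodnikova, Fast agnostic learners in the plane. arXiv:2510.18057.

[EOS] H. Edelsbrunner, J. O'Rourke and R. Seidel, Constructing arrangements of lines and hyperplanes with applications. *SIAM J. Comput.* 15 (1986).

[FK] P. Fischer and S. Kwek, Minimizing disagreement for geometric regions using dynamic programming. eCOLT technical report (1996).

[GHPSS] E. Glazenburg, T. van der Horst, T. Peters, B. Speckmann and F. Staals, Robust bichromatic classification using two lines. *ISAAC* (2024).

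[HW] D. Haussler and E. Welzl, $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2 (1987).

[JS] M. Jerrum and M. Snir, Some exact complexity results for straight-line computations over semirings. *J. ACM* 29 (1982).

[KCB] S. Khalife, H. Cheng and A. Basu, Neural networks with linear threshold activations: structure and algorithms. arXiv:2111.08117.

[KPR] B. Komarath, A. Pandey and C. S. Rahul, Monotone arithmetic complexity of graph homomorphism polynomials. *ICALP* (2022).

[LT] R. Lipton and R. Tarjan, A separator theorem for planar graphs. *SIAM J. Appl. Math.* 36 (1979).

[M] J. Matoušek, Cutting hyperplane arrangements. *Discrete Comput. Geom.* 6 (1991).

[MOP] A. Munteanu, S. Omlor and J. Phillips, Hardness of high-dimensional linear classification. arXiv:2603.19061.

[MP] M. Matheny and J. Phillips, Approximate maximum halfspace discrepancy. arXiv:2106.13851.

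[MPi] D. Marx and M. Pilipczuk, Optimal parameterized algorithms for planar facility location problems using Voronoi diagrams. *ESA* (2015).

[NPF] G. Nuntasombat, N. Phetmak and J. Fakcharoenphol, Robust bichromatic classification in 3D using planes and slices. arXiv:2607.19754.

[OY] M. Overmars and C.-K. Yap, New upper bounds in Klee's measure problem. *SIAM J. Comput.* 20 (1991).

[T] M. Talagrand, Sharper bounds for Gaussian and empirical processes. *Ann. Probab.* 22 (1994).
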